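\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumerate}
\usepackage{fullpage}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\e}{{\varepsilon}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cI}{{\cal I}}
\newcommand{\tth}{{\widetilde\theta}}
\newcommand{\tla}{{\widetilde\lambda}}
\newcommand{\hth}{{\widehat\theta}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
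\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bf Efficient estimation of the average number of crossings\\
for switching processes observed on a fixed temporal grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A particle switches at random between several vector fields and is recorded only at a few fixed times. Between two records, it may cross a hypersurface many times. How much is lost by not seeing these crossings? For Markov switching with unknown position-dependent rates, we show that only a constant factor is lost. In any dimension and for any non-resonant time step, however large, the total variation distance between the laws of two complete trajectories is bounded by a constant times the distance between the laws of their samples. This holds for bounded measurable rates and spread-out initial distributions. Under an entropy condition, we deduce an asymptotically normal and efficient estimator of the average number of crossings, which converges at rate $n^{-1/2}$ from $n$ trajectories with no refinement of the grid. Two records of position and velocity per trajectory are enough, and so are four records of position alone.
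\end{abstract}

\section{Introduction}

We study a continuous trajectory $X$ in $\R^d$ whose velocity is $r_{Y}(X)$, where the mode $Y$ takes finitely many values and switches at rates that depend on the position. The pair $Z=(X,Y)$ is a piecewise deterministic Markov process (PDMP) \cite{Da93}. Such models describe moving organisms and degrading structures, and one often needs the average number $C_S(H)$ of crossings of a hypersurface $S$ before time $H$. Kac-Rice formulae \cite{BL12,DM15,AG} express it through the density $p_{Z(s)}$ of the process and the unit normal $\nu$ of $S$,
\begin{equation}\label{eq:KR}
C_S(H)=\sum_{y}\int_S|(r_y(x),\nu(x))|\int_0^Hp_{Z(s)}(x,y)\,\dd s\,\sigma_{d-1}(\dd x).
\end{equation}
Aza\"is and Genadot \cite{AG} ask how to estimate $C_S(H)$ from $n$ trajectories recorded on a grid whose step $h$ cannot be chosen. Counting the visible crossings is biased, so they insert kernel density estimators into \eqref{eq:KR}. They prove consistency when first $n$, and then the number of grid points, tend to infinity. At a fixed step two errors remain: the time integral is replaced by a finite sum, and a density has to be estimated on a set of measure zero. Formula \eqref{eq:KR} thus suggests that a discretization bias and a nonparametric rate are both unavoidable.

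\smallskip

\noindent
We prove that both can be avoided for switching processes, the class used in all the simulations of \cite{AG}. Let $\theta$ collect the initial density and the switching rates. Let $\PP_\theta$ be the law of the whole trajectory on $[0,H]$, and $\PP^O_\theta$ the law of its recorded part $O$. Our main result, Theorem \ref{th:main}, is the reverse data-processing inequality
\begin{equation}\label{eq:intro}
d_{\rm TV}(\PP_\theta,\PP_\tth)\leq C\,d_{\rm TV}(\PP^O_\theta,\PP^O_\tth).
\end{equation}
It requires no smoothness of the rates and no smallness of $h$, so that a typical trajectory may switch many times between two records. In Theorem \ref{th:rootn} we obtain, over nonparametric classes and with the grid held fixed, an efficient estimator such that
$$\sqrt n\,\big(\widehat C_S(H)-C_S(H)\big)\longrightarrow{\cal N}(0,\sigma^2(\theta))$$
in law. The same holds for hitting probabilities and occupation times. The rates themselves can be estimated at the minimax speed of continuous observation (Theorem \ref{th:rates}). All these results hold from positions alone. In this model, the velocity measurements advocated in \cite{AG} can therefore improve only the constants.

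\smallskip

\noindent
Nonparametric methods for the jump rate of a PDMP usually rely on the observation of every jump \cite{AM16,KS21,AD25}. For velocity-jump processes, inference from discrete data and identifiability have been studied with constant rates \cite{DI08,CBB24,CBB26}. For diffusions, nonparametric estimation at a fixed step is an ill-posed problem \cite{GHR04}, and the stability estimate of \cite{Ni24} in $L^2$ operator norm is logarithmic, or of H\"older type under a spectral condition. To our knowledge, no inequality such as \eqref{eq:intro} was known for position-dependent switching, even for the telegraph process.

\smallskip

\noindent
The proof draws on two earlier ideas. Hansen and Scheinkman \cite{HS95} derive moment conditions from the fact that a generator commutes with its transition operator. Inverse transport theory \cite{CS96,BJ10,HKLT} separates particles according to their number of collisions, using a continuum of velocities and time-resolved measurements. With finitely many velocities and a single time lag this separation fails. For the telegraph process, for instance, the paths with one switch and those with three have end points spread over the same interval. We use commutation to obtain an exact linear equation for the rates, and we show that the paths with no switch dominate this equation on a short arc.

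\smallskip

\noindent
Section \ref{s:stab} presents the model and inequality \eqref{eq:intro}. The estimators are studied in Section \ref{s:stat}. Section \ref{s:ex} treats the telegraph processes of \cite{AG} and shows that the conclusions fail at resonant steps and for processes whose position jumps. The proofs are gathered in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

\section{A reverse data-processing inequality for switching processes}\label{s:stab}

\subsection{Definitions and assumptions}

\subsubsection{A class of switching processes}

Let $\cX\subset\R^d$ be open, let $\cY$ be finite, and put $E=\cX\times\cY$. As in the statistical framework of \cite{AG}, the vector fields $r_y:\cX\to\R^d$ are known. They are bounded by $L$ and $L$-Lipschitz, and their flows $\phi_y(x,t)$ remain in $\cX$ for all $t\in\R$. For $z=(x,y)$ we write $z_t=(\phi_y(x,t),y)$.

Let $\cE$ be a non-empty set of pairs $(y,y')$ with $y\neq y'$, the allowed transitions, and let $b>1$. The rates are Borel functions $\lambda_{yy'}:\cX\to[0,b]$ for $(y,y')\in\cE$, and are zero for the other pairs. The process $Z=(X,Y)$ has generator
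$$r_y\cdot\nabla_x+Q_\lambda,\qquad Q_\lambda v(x,y)=\sum_{y'\neq y}\lambda_{yy'}(x)\big(v(x,y')-v(x,y)\big).$$
Its switching times in $[0,H]$ are denoted by $\tau_1<\dots<\tau_N$.

\subsubsection{The initial distribution}

Fix a positive probability density $w$ on $\cX$ such that $\log w$ is $L$-Lipschitz. It may be constant on a bounded domain, or have exponential or polynomial tails on $\R^d$. Let $m$ be the product of $w(x)\dd x$ and the uniform law on $\cY$. We assume that $Z(0)$ has an unknown density $u$ with respect to $m$, with $1/b\leq u\leq b$. The process need not be stationary, and the lower bound on $u$ is relaxed in Theorem \ref{th:tails}.

The set of these parameters $\theta=(u,\lambda)$ is denoted by $\Theta$. We regard $\theta$, and any perturbation $\delta=(\delta_u,\delta_\lambda)$, as a function from $\cX$ to $\R^{\cY}\times\R^{\cE}$. We write $|\delta|(x)$ for the sum of the absolute values of the components and $\|\delta\|_p$ for the norm of $|\delta|$ in $L^p(w)$.

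\subsubsection{The temporal grid}

The record $O$ is a measurable function of $(Z(s))_{0\leq s\leq H}$. We assume one of the following:
\begin{itemize}
\item[(V)] $H\geq h$, and $(Z(0),Z(h))$ is a measurable function of $O$;
\item[(P)] $H\geq3h$, and $(X(0),X(h),X(2h),X(3h))$ is a measurable function of $O$.
\end{itemize}
The record may thus contain further grid points, and the horizon $H$ may exceed the last recording time. The next assumption is in force throughout Sections \ref{s:stab} and \ref{s:stat}.

\begin{assumption}\label{as:sep}
There is $\kappa>0$ such that, for all $x\in\cX$ and $y\neq y'$,
$$\|r_y(x)-r_{y'}(x)\|\geq\kappa\qquad\text{and}\qquad\|\phi_y(x,h)-\phi_{y'}(x,h)\|\geq\kappa.$$
\end{assumption}

\noindent
By the first condition the velocity determines the mode, so that (V) amounts to recording position and velocity. When the second condition holds, we say that $h$ is non-resonant.

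\begin{remark}
Since $\|\phi_y(x,s)-x-sr_y(x)\|\leq L^2s^2/2$, the first condition gives
\begin{equation}\label{eq:sep}
\|\phi_y(x,s)-\phi_{y'}(x,s)\|\geq\kappa|s|/2\qquad\text{for }|s|\leq t_0=\kappa/(2L^2).
\end{equation}
Up to a change of $\kappa$, it therefore implies the second one when $h\leq t_0$. It does so for every $h>0$ if the fields are constant. It also does so for every $h>0$ if $\cX$ is an interval, because the gap $\Delta(s)$ between the faster and the slower flow then satisfies $\Delta'\geq\kappa-L|\Delta|$.
\end{remark}

\noindent
Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$, $|\cY|$, $L$, $\kappa$, $b$ and $H$. They may change from line to line.

\subsection{From the sampled law to the law of the trajectory}

\begin{theorem}[Reverse data-processing inequality]\label{th:main}
For all $\theta,\tth\in\Theta$,
$$c\,d_{\rm TV}(\PP_\theta,\PP_\tth)\leq\|\theta-\tth\|_1\leq C\,d_{\rm TV}(\PP^O_\theta,\PP^O_\tth).$$
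If the allowed rates of $\theta$ and $\tth$ are at least $\lambda_{\min}>0$, then the Hellinger distances satisfy
$$c\,d_{\rm Hel}(\PP_\theta,\PP_\tth)\leq\|\theta-\tth\|_2\leq C\,d_{\rm Hel}(\PP^O_\theta,\PP^O_\tth),$$
where $c$ also depends on $\lambda_{\min}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\noindent
Sampling can only decrease these distances, so the three quantities in each line are equivalent. The starting point of the proof is the following identity. Put $U_tv(z)=v(z_t)$, and let $P_\lambda$ be the transition kernel of $Z$ at time $h$. For bounded signed kernels on $E$, write
$$[K,K']=KK'-K'K,\qquad\cA_t(K)=\int_0^tU_sKU_{t-s}\,\dd s.$$

\begin{proposition}[Commutation formula]\label{pr:comm}
For every $t>0$,
\begin{equation}\label{eq:comm}
[U_t,P_\lambda]=\cA_t\big([P_\lambda,Q_\lambda]\big).
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{app:comm}.\end{proof}

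\noindent
Once $P_\lambda$ is given, \eqref{eq:comm} is a linear equation for the rates. The time $t$ only enters through the known flows. It can therefore be taken small even though $h$ is not.

To state what the inversion of \eqref{eq:comm} gives, let $\bP$ be the law of the process with initial law $m$ and rate $b$ for every pair $y\neq y'$. The densities of $\PP_\theta$ and $\PP^O_\theta$ with respect to $\bP$ and $\bP^O$ are
\begin{equation}\label{eq:f}
f_\theta=u(Z(0))\prod_{i=1}^N\frac{\lambda_{Y(\tau_i^-)Y(\tau_i)}(X(\tau_i))}{b}\,
\exp\bigg(\int_0^H\sum_{y'\neq Y(s)}\big(b-\lambda_{Y(s)y'}(X(s))\big)\dd s\bigg)
\end{equation}
and $g_\theta=\bE[f_\theta\,|\,O]$. For bounded $\delta$, let $\dot f_\theta[\delta]$ be the derivative of the expression \eqref{eq:f} in the direction $\delta$, and let $\dot g_\theta[\delta]=\bE[\dot f_\theta[\delta]\,|\,O]$. For functions of the trajectory or of $O$, the norm $\|\cdot\|_p$ is that of $L^p(\bP)$.

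\begin{proposition}[Linear inversion]\label{pr:inv}
For all $\theta,\tth\in\Theta$ there is a linear operator $W_{\theta,\tth}$, of norm at most $C$ from $L^p(\bP^O)$ to $L^p(w)$ for both $p=1$ and $p=2$, such that
$$W_{\theta,\tth}\,(g_\tth-g_\theta)=\tth-\theta.$$
Moreover, $W_{\theta,\theta}\,\dot g_\theta[\delta]=\delta$ for every bounded $\delta$.
\end{proposition}
\begin{proof}See Appendix \ref{app:inv}.\end{proof}

\section{Statistical framework and estimation at a fixed step}\label{s:stat}

We observe independent records $O_1,\dots,O_n$ with law $\PP^O_\theta$, where $n$ is even and $\theta$ belongs to a known class $\cF\subset\Theta$. We wish to estimate $\psi(\theta)=\EE_\theta[\Phi]$, where $\Phi$ is a measurable function of the complete trajectory.

\begin{assumption}\label{as:stat}
There are $A,\alpha>0$ such that $|\Phi|\leq A(1+N)$ and, for every $\e\in(0,1]$, the class $\cF$ contains an $\e$-net for $\|\cdot\|_2$ with at most $\exp(A\e^{-\alpha})$ elements.
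\end{assumption}

\noindent
This is assumed in the whole section, where constants may also depend on $A$ and $\alpha$. The number of crossings $\Phi=c_S(H)$ satisfies the first condition as soon as each flow crosses $S$ a bounded number of times during $[0,H]$. This is the second half of \cite[Assumption 2.3]{AG}, and no transversality is needed. Any bounded functional is admissible as well, for instance the indicator that $S$ is reached, or that it is crossed exactly $j$ times.

On $\cX=\R^d$ with $w(x)\propto\exp(-\sqrt{1+\|x\|^2})$, let $\cF_s$ be the set of $\theta\in\Theta$ whose components have H\"older ${\cal C}^s$ norm at most $b$. It satisfies the entropy condition with $\alpha=d/s$ \cite[Corollary 2.7.4]{VW96}. In dimension one, a bound on the total variation of the components gives $\alpha=1$ \cite[Theorem 2.7.5]{VW96}.

\paragraph{Preliminary estimator} Put $\e_n=n^{-1/(2+\alpha)}$ and let $\cF_n$ be an $\e_n$-net as above. Split the indices into two halves $I_1$ and $I_2$. For $j=1,2$, let $\hth_j$ minimize over $\vartheta\in\cF_n$ the contrast
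$$\|g_\vartheta\|_2^2-\frac4n\sum_{i\in I_j}g_\vartheta(O_i).$$

\begin{theorem}[Estimation of the rates]\label{th:rates}
We have $\sup_{\theta\in\cF}\EE_\theta\|\hth_j-\theta\|_2^4\leq C\e_n^4$. In particular, for every $s>0$, the rates are estimated over $\cF_s$ with mean squared $L^2$ error $O(n^{-2s/(2s+d)})$. This order cannot be improved, even from $n$ complete trajectories.
\end{theorem}
\begin{proof}See Appendix \ref{app:rates}.\end{proof}

\paragraph{Corrected Monte Carlo method} A bounded function $\Psi$ of the record is called a \emph{surrogate} of $\Phi$ at $\vartheta$ if
\begin{equation}\label{eq:surr}
\bE\big[(\Psi(O)-\Phi)\,\dot f_\vartheta[\delta]\big]=0\qquad\text{for every bounded }\delta.
\end{equation}
If $\vartheta=(u,\lambda)$, then $\dot f_\vartheta[(u,0)]=f_\vartheta$. So \eqref{eq:surr} says that $\Psi(O)$ has the same mean as $\Phi$ at $\vartheta$, and also to first order around $\vartheta$. We shall deduce from Proposition \ref{pr:inv} that every $\vartheta\in\Theta$ admits a surrogate bounded by a constant $M_0$.

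Put $M_n=M_0+\log n$. For each $\vartheta\in\cF_n$, choose a surrogate $\Psi_{\vartheta,n}$ that minimizes $\EE_\vartheta[\Psi(O)^2]$, up to $1/n$, among the surrogates at $\vartheta$ bounded by $M_n$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\psi=\frac1n\bigg(\sum_{i\in I_2}\Psi_{\hth_1,n}(O_i)+\sum_{i\in I_1}\Psi_{\hth_2,n}(O_i)\bigg).
\end{equation}
This is the classical one-step construction with sample splitting \cite{Kl87,vdV98}. The new point is that bounded surrogates exist for quantities that depend on the unseen part of the path.

\begin{theorem}[Parametric rate and efficiency]\label{th:rootn}
Assume that $\alpha<2$.
\begin{enumerate}[(i)]
\item We have $\sup_{\theta\in\cF}\EE_\theta[(\widehat\psi-\psi(\theta))^2]\leq C/n$.
\item If the allowed rates of $\theta\in\cF$ are bounded away from zero, then $\sqrt n(\widehat\psi-\psi(\theta))$ converges in law to a Gaussian ${\cal N}(0,\sigma^2(\theta))$. The empirical variance of the $n$ terms in \eqref{eq:est} converges in probability to $\sigma^2(\theta)$.
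\item Suppose in addition that there is a linear space of bounded directions $\delta$, dense in $\{\delta\in L^2(w):\int\delta_u\,\dd m=0\}$, each satisfying $\theta+\e\delta\in\cF$ for small $|\e|$. Then $\widehat\psi$ is regular and asymptotically efficient at $\theta$. That is, $\sigma^2(\theta)$ is the variance bound of the convolution and local asymptotic minimax theorems \cite[Theorems 25.20 and 25.21]{vdV98}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:rootn}.\end{proof}

\noindent
All three conclusions hold at the interior points of $\cF_s$ when $s>d/2$. The proof also gives $\sigma^2(\theta)\geq{\rm Var}_\theta(\EE_\theta[\Phi\,|\,Z(0)])$. For the crossings of a compact $S$ in $\cX=\R^d$, this is positive whenever $C_S(H)>0$, since distant starting points produce no crossing. The rate $n^{-1/2}$ is then optimal.

\paragraph{Other initial distributions} The number of crossings of a compact $S$ is local, in the sense that it vanishes when $\|X(0)\|$ exceeds some $R_0$. For such functionals, the initial law may be Gaussian or, at a small cost, compactly supported.

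\begin{theorem}\label{th:tails}
Replace the condition $1/b\leq u\leq b$ by $0\leq u\leq b$. Assume that $\alpha<2$ and that $\Phi=0$ when $\|X(0)\|>R_0$.
\begin{enumerate}[(i)]
\item If, for some $\zeta\geq1$, all elements of $\cF$ satisfy $u(x,y)\geq A^{-1}\exp(-A\|x\|^\zeta)$, then there is an estimator of $\psi(\theta)$ with mean squared error $O(1/n)$, uniformly over $\cF$.
\item For every $\eta>0$ there is $R$, depending only on $\eta$, $R_0$, $L$ and $H$, with the following property. If all elements of $\cF$ satisfy $u(x,y)\geq1/b$ for $\|x\|\leq R$, then there is an estimator of $\psi(\theta)$ with mean squared error $O(n^{-1+\eta})$, uniformly over $\cF$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:tails}.\end{proof}

\begin{remark}
These estimators search over a net. They establish which accuracy is attainable, and are not meant as fast algorithms. We do not claim that the condition $\alpha<2$ is necessary, and we do not treat noisy records or unknown vector fields.
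\end{remark}

\section{Examples and counterexamples}\label{s:ex}

\subsection{Telegraph processes}

The process of \cite[Section 4.1]{AG} has velocities $\pm1$ on the line. It switches at one positive rate when it approaches the origin and at a larger one when it moves away, and its invariant density is a Laplace density. Take this density as $w$, and let $\cF$ consist of the parameters whose components have total variation at most $b$, with $b$ large. Every step is non-resonant, and the three parts of Theorem \ref{th:rootn} apply at every level. This includes the origin, where the density has a cusp and the kernel method was found in \cite{AG} to underestimate the number of crossings. The estimator does not use the two-valued form of the rates.

\smallskip

\noindent
The planar process of \cite[Section 4.3]{AG} has four constant velocities, and its rates are constant on each quadrant. Functions that are bounded in ${\cal C}^s$ on each quadrant, with $s>1$, form a class with $\alpha=2/s<2$. For any step and, say, a Gaussian initial position with a uniform mode, Theorem \ref{th:tails} estimates the average number of crossings of a square at rate $n^{-1/2}$.

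\subsection{Resonant steps}

Some separation between the modes is needed even for identifiability. If the vector fields coincide and the rates are constant, one only observes a sampled Markov chain. The cycle on three states with unit rates, and the chain with all rates $1/2$, have the same transition matrix at $h=4\pi/\sqrt3$ \cite{Sp67}. Theorem \ref{th:main} shows that transport removes this aliasing. Distinct velocities alone are however not enough for stability.

\begin{proposition}\label{pr:res}
Let $\cX=\{x\in\R^2:1<\|x\|<2\}$, $r_\pm(x)=\pm(-x_2,x_1)$, $h=H=2\pi$ and $O=(Z(0),Z(h))$. Let $w$ be constant and allow both transitions. Then \eqref{eq:intro} does not hold on $\Theta$ for any finite $C$.
\end{proposition}
\begin{proof}See Appendix \ref{app:res}.\end{proof}

\subsection{Processes whose position jumps}

The framework of \cite{AG} also allows the position to jump. In that case the parametric rate can be lost, and the Kac-Rice method can be optimal. Let $\beta>1$, and let ${\cal P}_\beta$ be the set of positive densities $p$ on $\R$ with $|p'/p|\leq1/2$ and ${\cal C}^\beta$ norm at most a large constant. For $p\in{\cal P}_\beta$, consider the process that moves to the right at unit speed and jumps at rate $1-p'/p$. Its initial position and all its post-jump positions are drawn independently from $p$.

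\begin{proposition}\label{pr:jump}
Suppose that $n$ trajectories of this process are recorded on a fixed regular grid of $[0,H]$. The minimax mean squared error over ${\cal P}_\beta$ for the average number $C_0(H)$ of continuous crossings of $0$ is of order $n^{-2\beta/(2\beta+1)}$. It is attained by the stationary Kac-Rice estimator of \cite{AG}, with a suitable kernel and bandwidth.
\end{proposition}
\begin{proof}See Appendix \ref{app:jump}.\end{proof}

\appendix

\section{Proofs of Section \ref{s:stab}}\label{app:A}

\subsection{Preliminary estimates}

Let $F$ be a composition of flows, forward or backward, of total duration $T$. By Gronwall's lemma, $F$ and $F^{-1}$ are $e^{LT}$-Lipschitz bijections of $\cX$, and they move points by at most $LT$. Since $\log w$ is Lipschitz, the change of variables formula gives, for $v\geq0$,
\begin{equation}\label{eq:qi}
e^{-CT}\int vw\,\dd x\leq\int(v\circ F)\,w\,\dd x\leq e^{CT}\int vw\,\dd x.
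\end{equation}
For bounded $\delta$, put
$$\cI(\delta)=|\delta|(X(0))+\sum_{i=1}^N|\delta|(X(\tau_i))+\int_0^H|\delta|(X(s))\,\dd s.$$

\begin{lemma}\label{lem:dens}
If all components of $\theta$ and $\tth$ take values in $[0,b]$, then
$$f_\theta\leq C,\qquad|\dot f_\theta[\delta]|\leq C\,\cI(\delta),\qquad|\dot f_\tth[\delta]-\dot f_\theta[\delta]|\leq C\,\cI(\tth-\theta)\,\cI(\delta).$$
For $p=1,2$, we have $\bE[(1+N)\cI(\delta)^p]\leq C\|\delta\|_p^p$ and $\|g_\tth-g_\theta\|_p\leq\|f_\tth-f_\theta\|_p\leq C\|\tth-\theta\|_p$.
\end{lemma}

\begin{proof}
The pointwise bounds follow by differentiating \eqref{eq:f} once and twice, since each factor $\lambda/b$ lies in $[0,1]$. Under $\bP$, the path of $Y$ is independent of $X(0)$, and $N$ is a Poisson variable. Given $Y$, each $X(s)$ has density at most $Cw$ by \eqref{eq:qi}. Minkowski's inequality gives $\bE[\cI(\delta)^p\,|\,Y]\leq C(1+N)^p\|\delta\|_p^p$, and the moment bound follows. For the last claim, integrate $\dot f$ along the segment from $\theta$ to $\tth$.
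\end{proof}

\noindent
Split $P_\lambda=D_\lambda+J_\lambda$, where $D_\lambda$ accounts for the paths with no switch in $[0,h]$. Thus $D_\lambda v(z)=q_\lambda(z)v(z_h)$, where the probability $q_\lambda$ of no switch lies in $[c,1]$. Let $\overline P=\overline D+\overline J$ be the same kernels under $\bP$. Comparing path densities on $[0,h]$ gives $J_\lambda\leq C\overline J$ and
$$P_\lambda(z,\dd z')=k_\lambda(z,z')\overline P(z,\dd z'),\qquad0\leq k_\lambda\leq C,$$
with $k_\lambda$ jointly measurable. We put $\pi(\dd z,\dd z')=m(\dd z)\overline P(z,\dd z')$, and we write $x'$ for the position of $z'$.

\begin{lemma}\label{lem:ball}
For every $z\in E$, every Borel set $B\subset\cX$, every $\e>0$ and every Borel $v:\cX\to\R_+$,
\begin{gather}
\overline J(z,B\times\cY)\leq C\diam B,\label{eq:ball1}\\
\iint v(x')\,\one_{\{\|x'-\phi_y(x,h)\|\leq\e\}}\,\overline J((x,y),\dd z')\,m(\dd x,\dd y)\leq C\e\int vw\,\dd x.\label{eq:ball2}
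\end{gather}
\end{lemma}

\begin{proof}
Fix a number $j\geq1$ of switches, the successive modes $y_0,\dots,y_j$ and the times $\tau_2<\dots<\tau_j$, with the convention $\tau_2=h$ if $j=1$. For $0<s<\tau_2$, let $F_s$ map the initial position to the position at time $h$ when $\tau_1=s$. Two such paths, with first switches at $s<s'$, use the same vector fields outside $[s,s']$. On that interval one uses $r_{y_1}$ and the other $r_{y_0}$. If $s'-s\leq t_0$, then \eqref{eq:sep} and Gronwall's lemma, applied forward and backward in time, give
\begin{equation}\label{eq:bilip}
\|F_s(x)-F_{s'}(x)\|\geq c\,(s'-s),\qquad\|F_s^{-1}(x')-F_{s'}^{-1}(x')\|\geq c\,(s'-s).
\end{equation}
Cut $(0,h)$ into intervals of length at most $t_0$. It follows that $\{s:F_s(x)\in B\}$ and $\{s:F_s^{-1}(x')\in B\}$ have Lebesgue measure at most $C\diam B$.

The remaining times and modes carry a total weight of at most $\sum_{j\geq1}(b|\cY|)^jh^{j-1}/(j-1)!\leq C$. This proves \eqref{eq:ball1}. For \eqref{eq:ball2}, change variables to $x'=F_s(x)$ using \eqref{eq:qi}. The indicator forces $F_s^{-1}(x')$ into the ball of radius $e^{Lh}\e$ around $\phi_{y_0}(x',-h)$. Integrating first in $s$ gives the factor $C\e$, and we sum as before.
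\end{proof}

\subsection{Proof of Proposition \ref{pr:comm}}\label{app:comm}

Write $Q=Q_\lambda$, let $(P^t)$ be the transition semigroup, and put $P=P^h$. Since $Q$ is bounded, we have the two Duhamel formulae
$$P^t=U_t+\int_0^tU_sQP^{t-s}\,\dd s=U_t+\int_0^tP^sQU_{t-s}\,\dd s$$
as identities between kernels. Use the first on the left of $P^tP=PP^t$ and the second on the right. This gives
$$U_tP-PU_t=\int_0^tP^sPQU_{t-s}\,\dd s-\int_0^tU_sQPP^{t-s}\,\dd s.$$
Now expand $P^s$ by the first formula and $P^{t-s}$ by the second. The leading terms give $\cA_t(PQ-QP)$. Each of the two other terms is the integral of $U_{s_1}QP^{h+s_2}QU_{s_3}$ over the simplex $s_1+s_2+s_3=t$. They have opposite signs and cancel.

\subsection{Proof of Proposition \ref{pr:inv}}\label{app:inv}

The normalization $\int u\,\dd m=1$ plays no role in this proof, and we drop it. Let $0<t\leq\min(1,t_0)$ satisfy $(2+e^{LH})Lt<\kappa$. The constants below do not depend on $t$.

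\paragraph{Step 1: reading a kernel on a short arc} Fix $(y,y')\in\cE$. For $x\in\cX$ and $s\in[0,t]$, put
$$\xi_x(s)=\phi_y(x,h+s),\qquad\gamma_x(s)=\phi_{y'}(\xi_x(s),t-s).$$
Thus $\gamma_x(s)$ is the end point of a path of duration $h+t$ with a single switch, located at $\xi_x(s)$. The map $\gamma_x$ is $C$-Lipschitz, and it is injective by the argument for \eqref{eq:bilip}. Its image $\Gamma_x$ lies within distance $Lt$ of $\phi_y(x,h)$.

Given a bounded signed kernel $K$, define a measure on $[0,t]$ by $K_x(I)=K((x,y),\gamma_x(I)\times\{y'\})$. It depends measurably on $x$, because $(x,s)\mapsto(x,\gamma_x(s))$ is a continuous injection of a $\sigma$-compact set. Define a measure $(\Pi K)_{yy'}$ on $\cX$ by
$$\int v\,\dd(\Pi K)_{yy'}=\frac1t\int_\cX\int_0^tv(\xi_x(s))\,K_x(\dd s)\,w(x)\,\dd x.$$
When this measure has a density with respect to $w\,\dd x$, we identify the two. The map $\Pi$ is linear and positive. Its total variation satisfies
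\begin{equation}\label{eq:Pi1}
\|(\Pi K)_{yy'}\|_1\leq\frac1t\int|K|\big((x,y),\Gamma_x\times\{y'\}\big)\,w(x)\,\dd x.
\end{equation}
Moreover,
\begin{equation}\label{eq:Piinf}
|K|\big((x,y),B\times\{y'\}\big)\leq\eta\diam B\ \text{ for all }x,B\quad\Longrightarrow\quad\|(\Pi K)_{yy'}\|_\infty\leq C\eta.
\end{equation}
Indeed, the hypothesis gives $|K_x|(\dd s)\leq C\eta\,\dd s$ because $\gamma_x$ is Lipschitz, and we then apply \eqref{eq:qi} to $x\mapsto\xi_x(s)$.

\paragraph{Step 2: the paths with no switch dominate} In this step $\delta$ is a bounded perturbation of the rates only, and we omit the index $\lambda$ from $P$, $D$, $J$ and $q$. We claim that
\begin{equation}\label{eq:diag}
\Pi\cA_t\big([P,Q_\delta]\big)=a_\lambda\delta+\cB_\lambda\delta,\qquad\|\cB_\lambda\delta\|_p\leq Ct\|\delta\|_p\quad(1\leq p\leq\infty),
\end{equation}
where $a_\lambda$ multiplies each component by a function with values in $[c,C]$. We treat in turn the four terms of $[P,Q_\delta]=DQ_\delta-Q_\delta D+JQ_\delta-Q_\delta J$. Throughout, $z=(x,y)$.

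For $K=\cA_t(DQ_\delta)$ we have $K_x(\dd s)=q(z_s)\,\delta_{yy'}(\xi_x(s))\,\dd s$, and $z_s=(\phi_y(\xi_x(s),-h),y)$. Hence
$$(\Pi K)_{yy'}(\xi)=\delta_{yy'}(\xi)\,q(\phi_y(\xi,-h),y)\,\frac1t\int_0^t\rho_s(\xi)\,\dd s,$$
where $\rho_sw\,\dd x$ is the image of $w\,\dd x$ under $\phi_y(\cdot,h+s)$. By \eqref{eq:qi}, $\rho_s$ takes values in $[c,C]$. This is the term $a_\lambda\delta$.

For $K=\cA_t(Q_\delta D)$, the part of $K(z,\cdot)$ in mode $y'$ is carried by the points $\phi_{y'}(\phi_y(x,s),h+t-s)$. They lie within distance $(1+e^{Lh})Lt$ of $\phi_{y'}(x,h)$. By non-resonance and the choice of $t$, none of them belongs to $\Gamma_x$. So $\Pi K=0$.

For $K=\cA_t(Q_\delta J)$, inequality \eqref{eq:ball1} gives
$$|K|(z,B\times\{y'\})\leq C\diam B\int_0^t|\delta|(\phi_y(x,s))\,\dd s.$$
By \eqref{eq:Piinf}, $\|\Pi K\|_\infty\leq Ct\|\delta\|_\infty$. Since $\diam\Gamma_x\leq2Lt$, \eqref{eq:Pi1} and \eqref{eq:qi} give $\|\Pi K\|_1\leq Ct\|\delta\|_1$.

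For $K=\cA_t(JQ_\delta)$, we have
$$|K|(z,B\times\{y'\})\leq C\int_0^t\int|\delta|(x')\,\one_B(\phi_{y'}(x',t-s))\,\overline J(z_s,\dd z')\,\dd s.$$
Again \eqref{eq:ball1} and \eqref{eq:Piinf} give $\|\Pi K\|_\infty\leq Ct\|\delta\|_\infty$. When $B=\Gamma_x$, the indicator forces $\|x'-\phi_y(x,s+h)\|\leq3Lt$. Integrate in $x$, change variables from $z$ to $z_s$, and apply \eqref{eq:ball2} with $\e=3Lt$. The integral in \eqref{eq:Pi1} is then at most $Ct^2\|\delta\|_1$, so $\|\Pi K\|_1\leq Ct\|\delta\|_1$.

This proves \eqref{eq:diag} for $p=1$ and $p=\infty$. The Riesz--Thorin theorem gives the other values of $p$.

\paragraph{Step 3: from the transition kernel to the rates} For a bounded function $k$ on $E\times E$, put $K(z,\dd z')=k(z,z')\overline P(z,\dd z')$ and
$$\Lambda_\tla k=\Pi\Big([U_t,K]-\cA_t\big([K,Q_\tla]\big)\Big).$$
Replacing the arc by $E$ in \eqref{eq:Pi1} and using \eqref{eq:qi}, we obtain
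\begin{equation}\label{eq:Lam}
\|\Lambda_\tla k\|_1\leq Ct^{-1}\|k\|_{L^1(\pi)},\qquad\|(\Lambda_\tla-\Lambda_\lambda)k\|_1\leq C\|\tla-\lambda\|_\infty\|k\|_{L^1(\pi)}.
\end{equation}
In particular, $\Lambda_\tla k$ depends only on the class of $k$ modulo $\pi$.

Suppose now that $|k|\leq1$, so that $|K|\leq\overline D+\overline J$. The kernels $U_t\overline D$ and $\overline DU_t$ preserve the mode, so $\Pi$ annihilates them. The kernels $U_t\overline J$ and $\overline JU_t$ satisfy the hypothesis of \eqref{eq:Piinf} with $\eta=C$. The four computations of Step 2 show that $\Pi\cA_t(\overline P|Q_\tla|+|Q_\tla|\overline P)\leq C$. By positivity of $\Pi$, we get $\|\Lambda_\tla k\|_\infty\leq C$. By interpolation, $\Lambda_\tla$ extends to an operator of norm at most $C/t$ from $L^p(\pi)$ to $L^p(w)$, for every $p$.

Subtract \eqref{eq:comm} for $\lambda$ from \eqref{eq:comm} for $\tla$. With $K=P_\tla-P_\lambda$, the result is
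$$[U_t,K]-\cA_t\big([K,Q_\tla]\big)=\cA_t\big([P_\lambda,Q_{\tla-\lambda}]\big).$$
Applying $\Pi$ gives the exact relation
\begin{equation}\label{eq:key}
\Lambda_\tla(k_\tla-k_\lambda)=(a_\lambda+\cB_\lambda)(\tla-\lambda).
\end{equation}

\paragraph{Step 4: from the record to the transition kernel} A tilde marks quantities computed at $\tth$, and $\Delta$ denotes the value at $\tth$ minus the value at $\theta$. We construct linear operators $T^u$ and $T^k$, of norm at most $C$ from $L^p(\bP^O)$ to $L^p(m)$ and $L^p(\pi)$ respectively, such that $\Delta u=T^u\Delta g$ and $\Delta k=T^k\Delta g$.

Under (V), let $\mu(z,z')$ be the conditional expectation of $g_\theta$ given $(Z(0),Z(h))=(z,z')$, under $\bP$. Then $\mu(z,z')=u(z)k(z,z')$. The operators are defined by the formulae
$$\Delta u(z)=\int\Delta\mu(z,z')\,\overline P(z,\dd z'),\qquad\widetilde u(z)\,\Delta k(z,z')=\Delta\mu(z,z')-k(z,z')\,\Delta u(z).$$

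Under (P), let $\Omega_j$ be the event that no switch occurs in $[jh,(j+1)h]$. By \eqref{eq:ball1} for a singleton and by non-resonance, the equality $X((j+1)h)=\phi_y(X(jh),h)$ holds, almost surely, exactly when $\Omega_j$ occurs with mode $y$. So for $j\leq2$, the record determines whether $\Omega_j$ occurs and, if it does, both $Z(jh)$ and $Z((j+1)h)$. For $G\in L^p(\bP^O)$, consider the three measures
$$\bE[G;\Omega_0,Z(0)\in\cdot\,],\qquad\bE[G;\Omega_0\cap\Omega_1,Z(0)\in\cdot\,],\qquad\bE[G;\Omega_0\cap\Omega_2,(Z(h),Z(2h))\in\cdot\,].$$
Let $\mu_1$, $\mu_2$ and $\mu_3$ be their densities with respect to $m$, $m$ and $(mU_h)(\dd z)\overline P(z,\dd z')$. By \eqref{eq:qi}, both $mU_h$ and $m\overline P$ lie between $cm$ and $Cm$. Each $\mu_i$ is therefore a conditional expectation times a bounded factor, and its norm in $L^p(m)$ or $L^p(\pi)$ is at most $C\|G\|_p$. For $G=g_\theta$, the Markov property gives
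$$\mu_1(z)=u(z)q(z),\qquad\mu_2(z)=\mu_1(z)q(z_h),\qquad\mu_3(z,z')=\mu_1(z_{-h})k(z,z')q(z').$$
Consequently,
\begin{align*}
\widetilde\mu_1(z)\,\Delta q(z_h)&=\Delta\mu_2(z)-q(z_h)\,\Delta\mu_1(z),\\
\widetilde q(z)\,\Delta u(z)&=\Delta\mu_1(z)-u(z)\,\Delta q(z),\\
\widetilde\mu_1(z_{-h})\,\widetilde q(z')\,\Delta k(z,z')&=\Delta\mu_3(z,z')-k(z,z')\big(\widetilde q(z')\,\Delta\mu_1(z_{-h})+\mu_1(z_{-h})\,\Delta q(z')\big).
\end{align*}
All the coefficients are bounded, and those on the left are bounded below. Solving the three equations in turn defines $T^u$ and $T^k$.

\paragraph{Step 5: conclusion} By \eqref{eq:diag}, we can fix $t$, depending only on the constants of the model, so that $a_\lambda^{-1}\cB_\lambda$ has norm at most $1/2$ on every $L^p(w)$. One Neumann series then inverts $a_\lambda+\cB_\lambda$ on all these spaces. Put
$$W_{\theta,\tth}\,G=\big(T^uG,\ (a_\lambda+\cB_\lambda)^{-1}\Lambda_\tla T^kG\big).$$
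This operator has norm at most $C$, and it maps $g_\tth-g_\theta$ to $\tth-\theta$ by \eqref{eq:key}.

Apply this identity to $\theta$ and $\theta_\e=\theta+\e(\tth-\theta)$, divide by $\e$, and let $\e\downarrow0$. By Lemma \ref{lem:dens}, $(g_{\theta_\e}-g_\theta)/\e$ tends to $\dot g_\theta[\tth-\theta]$ in $L^1$. The coefficients in Step 4 converge uniformly, so \eqref{eq:Lam} shows that $W_{\theta,\theta_\e}\to W_{\theta,\theta}$ in $L^1$ operator norm. Hence $W_{\theta,\theta}\,\dot g_\theta[\delta]=\delta$ for $\delta=\tth-\theta$. As the normalization has been dropped, these differences span all bounded functions.

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Lemma \ref{lem:dens} and Proposition \ref{pr:inv} give
$$c\,\|f_\tth-f_\theta\|_p\leq\|\tth-\theta\|_p\leq C\,\|g_\tth-g_\theta\|_p,\qquad p=1,2.$$
The case $p=1$ is the first claim. Since the densities $g$ are bounded, $\|g_\tth-g_\theta\|_2\leq C\,d_{\rm Hel}(\PP^O_\theta,\PP^O_\tth)$. Finally, if the allowed rates are at least $\lambda_{\min}$, then \eqref{eq:f} gives
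\begin{equation}\label{eq:score}
|\dot f_\vartheta[\delta]|\leq C\lambda_{\min}^{-1}\,f_\vartheta\,\cI(\delta)
\end{equation}
for every $\vartheta$ on the segment from $\theta$ to $\tth$. Integrating the derivative of $f_\vartheta^{1/2}$ along this segment yields $|f_\tth^{1/2}-f_\theta^{1/2}|\leq C\lambda_{\min}^{-1}\cI(\tth-\theta)$. Lemma \ref{lem:dens} then gives the remaining inequality.

\section{Proofs of Section \ref{s:stat}}\label{app:B}

\subsection{Proof of Theorem \ref{th:rates}}\label{app:rates}

By Lemma \ref{lem:dens}, there is $\vartheta_0\in\cF_n$ with $\|g_{\vartheta_0}-g_\theta\|_2\leq C_0\e_n$. Let $\vartheta\in\cF_n$ satisfy $\varrho=\|g_\vartheta-g_\theta\|_2\geq2C_0\e_n$. The contrast at $\vartheta$ minus the contrast at $\vartheta_0$ is an average of $n/2$ independent variables. They are bounded by $C$, their mean is $\varrho^2-\|g_{\vartheta_0}-g_\theta\|_2^2\geq3\varrho^2/4$, and their variance is at most $C\varrho^2$. By Bernstein's inequality, $\vartheta$ is selected with probability at most $\exp(-cn\varrho^2)$.

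The net has at most $\exp(An\e_n^2)$ elements. So for $\varrho\geq2C_0\e_n$, the probability that $\|g_{\hth_j}-g_\theta\|_2\geq\varrho$ is at most $\exp(An\e_n^2-cn\varrho^2)$. Integration gives
\begin{equation}\label{eq:pilot}
\sup_{\theta\in\cF}\EE_\theta\|g_{\hth_j}-g_\theta\|_2^4\leq C\e_n^4.
\end{equation}
No lower bound on $u$ has been used so far. Proposition \ref{pr:inv} now gives the upper bound of the theorem.

For the lower bound, take $u=1$ and all allowed rates equal to $1/2$. Add to one rate a sum of bumps $\pm\ell^s\chi((x-x_i)/\ell)$ with disjoint supports in the unit cube. Here $\chi$ is a small smooth function with compact support, $\ell=n^{-1/(2s+d)}$, and the number of bumps is of order $\ell^{-d}$. All these parameters belong to $\cF_s$. Changing one sign moves the parameter by a squared $L^2$ distance of order $\ell^{2s+d}=1/n$. By Theorem \ref{th:main}, it moves the law of a complete trajectory by a squared Hellinger distance of at most $C/n$. Assouad's lemma \cite[Theorem 2.12]{Ts09} bounds the minimax risk from below by a multiple of $\ell^{2s}$.

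\subsection{Proof of Theorem \ref{th:rootn}}\label{app:rootn}

\paragraph{Existence of surrogates} Let $G$ be a function of the trajectory with $|G|\leq M(1+N)$. By Lemma \ref{lem:dens}, the functional $\delta\mapsto\bE[G\dot f_\vartheta[\delta]]$ is bounded on $L^1(w)$. It is thus the integral of $\delta$ against a bounded function $\nabla_\vartheta G$, with respect to $w\,\dd x$. The same lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:grad}
\|\nabla_\vartheta G\|_\infty\leq CM,\qquad\|\nabla_\vartheta G-\nabla_\theta G\|_2\leq CM\|\vartheta-\theta\|_2.
\end{equation}
By Proposition \ref{pr:inv}, the adjoint $W_\vartheta^*$ of $W_{\vartheta,\vartheta}$ has norm at most $C$ on both $L^\infty$ and $L^2$, and $\nabla_\vartheta(W_\vartheta^*v)=v$ for bounded $v$. Hence, for any bounded function $\Psi_0$ of $O$,
\begin{equation}\label{eq:corr}
\Psi_0+W^*_\vartheta\nabla_\vartheta(\Phi-\Psi_0)
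\end{equation}
is a surrogate at $\vartheta$, bounded by $C(1+\|\Psi_0\|_\infty)$. The choice $\Psi_0=0$ provides the constant $M_0$, which we take at least $1$.

\paragraph{Proof of (i)} Let $\Psi$ be a surrogate at $\vartheta$. By \eqref{eq:surr}, $\Psi-\Phi$ is orthogonal to $f_\vartheta$ and to $\dot f_\vartheta[\theta-\vartheta]$. Lemma \ref{lem:dens} then gives
\begin{equation}\label{eq:bias}
|\EE_\theta[\Psi]-\psi(\theta)|=\big|\bE\big[(\Psi-\Phi)(f_\theta-f_\vartheta-\dot f_\vartheta[\theta-\vartheta])\big]\big|\leq C\,\bE\big[|\Psi-\Phi|\,\cI(\theta-\vartheta)^2\big].
\end{equation}
For $\Psi=\Psi_{\vartheta,n}$, this is at most $CM_n\|\theta-\vartheta\|_2^2$. Also,
\begin{equation}\label{eq:var}
\EE_\theta[\Psi_{\vartheta,n}^2]\leq\EE_\vartheta[\Psi_{\vartheta,n}^2]+CM_n^2\|\theta-\vartheta\|_2,\qquad\EE_\vartheta[\Psi_{\vartheta,n}^2]\leq M_0^2+1.
\end{equation}
Condition each sum in \eqref{eq:est} on the other half of the sample, and use Theorem \ref{th:rates}. We obtain
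$$\EE_\theta[(\widehat\psi-\psi(\theta))^2]\leq C\Big(\frac{1+M_n^2\e_n}{n}+M_n^2\e_n^4\Big).$$
Since $\alpha<2$, we have $nM_n^2\e_n^4\to0$, and (i) follows.

\paragraph{Proof of (ii)} Constants may now depend on $\theta$. Write $\|\cdot\|_\theta$ for the norm of $L^2(\PP^O_\theta)$, and define the score
$$\dot\ell[\delta]=\dot g_\theta[\delta]/g_\theta=\EE_\theta\big[\dot f_\theta[\delta]/f_\theta\,\big|\,O\big].$$
By \eqref{eq:score} and Lemma \ref{lem:dens}, $\|\dot\ell[\delta]\|_\theta\leq C\|\delta\|_2$. Let $\cal T$ be the closure of the space of scores, and let $\Psi^*$ be the orthogonal projection on $\cal T$ of a surrogate at $\theta$. Then
\begin{equation}\label{eq:eif}
\EE_\theta\big[\Psi^*\dot\ell[\delta]\big]=\bE\big[\Phi\dot f_\theta[\delta]\big]\qquad\text{for every bounded }\delta.
\end{equation}
Put $\sigma^2(\theta)={\rm Var}_\theta(\Psi^*)$. The directions $\delta=(\delta_u,0)$ show that $\EE_\theta[\Psi^*\,|\,Z(0)]=\EE_\theta[\Phi\,|\,Z(0)]$. This gives $\EE_\theta[\Psi^*]=\psi(\theta)$, and the lower bound on $\sigma^2(\theta)$ stated after the theorem.

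We claim that $\Psi_n=\Psi_{\vartheta_n,n}$ tends to $\Psi^*$ in $L^2(\PP^O_\theta)$ whenever $\vartheta_n\in\cF_n$ and $\|\vartheta_n-\theta\|_2\leq\sqrt{\e_n}$. Let $\Psi^M$ be $\Psi^*$ truncated at $\pm M$. By \eqref{eq:eif} and the bound on the score,
$$\|\nabla_\theta(\Phi-\Psi^M)\|_2\leq C\|\Psi^*-\Psi^M\|_\theta.$$
Consider the surrogate \eqref{eq:corr} with $\vartheta=\vartheta_n$ and $\Psi_0=\Psi^M$. For large $n$ it is bounded by $M_n$, so it competes in the definition of $\Psi_n$. By \eqref{eq:grad}, its distance to $\Psi^M$ in $L^2(\bP^O)$ is at most $C\|\Psi^*-\Psi^M\|_\theta+o(1)$. The densities $g_{\vartheta_n}$ are bounded and tend to $g_\theta$ in $L^1$. Using the first inequality of \eqref{eq:var}, we deduce
$$\limsup_n\|\Psi_n\|_\theta\leq\|\Psi^M\|_\theta+C\|\Psi^*-\Psi^M\|_\theta.$$
Letting $M\to\infty$ gives $\limsup_n\|\Psi_n\|_\theta\leq\|\Psi^*\|_\theta$.

On the other hand, $\nabla_{\vartheta_n}(\Psi_n-\Phi)=0$. So \eqref{eq:grad} and \eqref{eq:eif} give
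$$\big|\EE_\theta\big[(\Psi_n-\Psi^*)\dot\ell[\delta]\big]\big|\leq CM_n\|\vartheta_n-\theta\|_2\|\delta\|_2\longrightarrow0.$$
Since $\|\Psi_n\|_\theta$ is bounded, this convergence extends from the scores to every element of $\cal T$, in particular to $\Psi^*$. Thus $\EE_\theta[\Psi_n\Psi^*]\to\|\Psi^*\|_\theta^2$. Together with the bound on the norms, this proves the claim.

By Theorem \ref{th:rates} and the claim, $\|\Psi_{\hth_j,n}-\Psi^*\|_\theta\to0$ in probability. By \eqref{eq:bias}, the conditional biases are $O_\PP(M_n\e_n^2)=o_\PP(n^{-1/2})$. Chebyshev's inequality, applied conditionally on each half, yields
\begin{equation}\label{eq:lin}
\sqrt n\,(\widehat\psi-\psi(\theta))=\frac1{\sqrt n}\sum_{i=1}^n\big(\Psi^*(O_i)-\psi(\theta)\big)+o_\PP(1).
\end{equation}
The central limit theorem applies. By the conditional Markov inequality, the average squared difference between the terms of \eqref{eq:est} and the $\Psi^*(O_i)$ tends to zero in probability. The empirical variance is therefore consistent.

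\paragraph{Proof of (iii)} For each of the given directions, $\e\mapsto\PP_{\theta+\e\delta}$ is differentiable in quadratic mean with score $\dot f_\theta[\delta]/f_\theta$, by \eqref{eq:score} and dominated convergence. This property passes to the law of $O$, and the new score is the conditional expectation $\dot\ell[\delta]$ \cite[Lemma 25.34]{vdV98}. We have $\dot\ell[(u,0)]=1$ and $\EE_\theta[\dot\ell[\delta]]=\int\delta_u\,\dd m$. Hence the scores of the given directions are dense in the centered part of $\cal T$. By \eqref{eq:eif}, $\Psi^*-\psi(\theta)$ is the efficient influence function. Expansion \eqref{eq:lin} is then equivalent to regularity and efficiency \cite[Lemma 25.23]{vdV98}.

\subsection{Proof of Theorem \ref{th:tails}}\label{app:tails}

We first localize the argument of Appendix \ref{app:inv}. The position of a pair $(z,z')$ means the position of $z$, and the position of a record means $X(0)$. The operators $\cB_\lambda$, $\Lambda_\tla$, $T^u$ and $T^k$ have finite range: their output at a position depends only on their input within a distance controlled by $L$ and $H$. The lower bound on $u$ is used only in Step 4, which involves at most two successive divisions by $\widetilde u$.

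Let $R_1\geq R_0+LH$ exceed the sum of these ranges. Write $\|\cdot\|_{p,i}$ for the $L^p$ norm restricted to positions of norm at most $iR_1$. Let $\omega_i\geq1$ bound $1/u$ on that ball, uniformly over $\cF$. For $\delta=\tth-\theta$ and $G=g_\tth-g_\theta$, Step 4 and \eqref{eq:key} give
$$\delta_u=T^uG,\qquad\delta_\lambda=a_\lambda^{-1}\big(\Lambda_\tla T^kG-\cB_\lambda\delta_\lambda\big)$$
on the ball of radius $iR_1$, as soon as $\omega_{i+1}<\infty$. As in Step 5, these linear identities also hold with $\tth=\theta$, any bounded $\delta$, and $G=\dot g_\theta[\delta]$. They are valid for all small $t$. After rescaling $t$ by a constant, we obtain in both cases
\begin{equation}\label{eq:local}
\|\delta\|_{p,i}\leq C\,\omega_{i+1}^2\,t^{-1}\|G\|_{p,i+1}+t\,\|\delta\|_{p,i+1},\qquad0<t\leq1,\quad p=1,2.
\end{equation}
A trajectory moves by at most $LH$, so Lemma \ref{lem:dens} also gives
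\begin{equation}\label{eq:localPhi}
\big|\bE[\Phi\dot f_\vartheta[\delta]]\big|\leq C\|\delta\|_{1,1}.
\end{equation}
In both parts we use the estimator \eqref{eq:est}, with the functions $\Psi$ constructed below for each $\vartheta\in\cF_n$. Constants may depend on $R_0$, $\zeta$ and $\eta$.

\paragraph{Proof of (i)} Here $\omega_{i+1}\leq\exp(Ci^\zeta)$ for $i\geq1$. Iterate \eqref{eq:local}, with $t=\exp(-j^\zeta)$ at index $j$. The remainder tends to zero, and
\begin{equation}\label{eq:iter}
\|\delta\|_{p,i}\leq\sum_{j\geq i}\exp\Big(Cj^\zeta-\sum_{l=i}^{j-1}l^\zeta\Big)\|G\|_{p,j+1}.
\end{equation}
For $j>2i$, the inner sum is at least $cj^{\zeta+1}$. Taking $p=2$, we get, for $\theta,\vartheta\in\cF$,
\begin{equation}\label{eq:loc2}
\|\theta-\vartheta\|_{2,i}\leq\exp(Ci^\zeta)\,\|g_\theta-g_\vartheta\|_2.
\end{equation}
Taking $p=1$ and $i=1$ in \eqref{eq:iter}, and using \eqref{eq:localPhi}, we get
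$$\big|\bE[\Phi\dot f_\vartheta[\delta]]\big|\leq\big\|\chi\,\dot g_\vartheta[\delta]\big\|_1,\qquad\chi=C\sum_{j\geq1}e^{-cj^{\zeta+1}}\one_{\{\|X(0)\|\leq(j+1)R_1\}}.$$
By the Hahn--Banach theorem in $L^1(\bP^O)$, there is a surrogate $\Psi$ at $\vartheta$ with $|\Psi|\leq\chi\leq C$. By \eqref{eq:bias} and \eqref{eq:loc2}, its bias under $\theta$ is at most
$$C\sum_{j\geq1}e^{-cj^{\zeta+1}}\|\theta-\vartheta\|_{2,j+2}^2\leq C\|g_\theta-g_\vartheta\|_2^2.$$
By \eqref{eq:pilot}, the mean squared error is at most $C(n^{-1}+\e_n^4)\leq C/n$.

\paragraph{Proof of (ii)} Choose an integer $l\geq3/\eta$, and put $R=(2l+2)R_1$ and $t=n^{-1/(2l)}$. We may take $\omega_i=b$ for $i\leq2l+2$. Iterating \eqref{eq:local} $l$ times gives
$$\|\delta\|_{p,i}\leq Ct^{-1}\|G\|_{p,i+l}+t^l\|\delta\|_p,\qquad i\leq l+2.$$
First take $p=1$ and $i=1$, and use \eqref{eq:localPhi}. Apply the Hahn--Banach theorem to the subspace of pairs $(\dot g_\vartheta[\delta],\delta)$ in $L^1(\bP^O)\times L^1(w)$. It yields a function $\Psi$ of $O$ such that, for every bounded $\delta$,
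$$|\Psi|\leq Ct^{-1}\one_{\{\|X(0)\|\leq(l+1)R_1\}},\qquad\big|\bE[(\Psi-\Phi)\dot f_\vartheta[\delta]]\big|\leq Ct^l\|\delta\|_1.$$
The argument for \eqref{eq:bias} bounds its bias under $\theta$ by $Ct^l+Ct^{-1}\|\theta-\vartheta\|_{2,l+2}^2$. By the case $p=2$ and $i=l+2$, this is at most $Ct^l+Ct^{-3}\|g_\theta-g_\vartheta\|_2^2$. By \eqref{eq:pilot}, the mean squared error is at most
$$C\big(t^{-2}n^{-1}+t^{2l}+t^{-6}\e_n^4\big)\leq Cn^{-1+3/l}\leq Cn^{-1+\eta}.$$

\section{Proofs of Section \ref{s:ex}}\label{app:C}

\subsection{Proof of Proposition \ref{pr:res}}\label{app:res}

Let $\theta$ have $u=1$ and both rates equal to $1$. For odd $j$, let $\delta_j$ perturb both rates by $\cos(j\varphi)$, where $\varphi$ is the polar angle. If \eqref{eq:intro} held, differentiation would give $\|\dot f_\theta[\delta_j]\|_1\leq C\|\dot g_\theta[\delta_j]\|_1$. Writing $\varphi(s)$ for the angle of $X(s)$, this reads $\EE_\theta|V_j|\leq C\,\EE_\theta|\EE_\theta[V_j\,|\,O]|$, where
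$$V_j=\sum_{i=1}^N\cos(j\varphi(\tau_i))-\int_0^{2\pi}\cos(j\varphi(s))\,\dd s.$$
The integral is at most $2(N+1)/j$ in absolute value. On $\{N=1\}$ the angle $\varphi(\tau_1)$ is uniform, so $\liminf_j\EE_\theta|V_j|>0$.

Now condition on $O$ and $N$. If $N=1$, the record determines $\tau_1$ only modulo $\pi$. The two possible values are equally likely and give opposite cosines. If $N\geq2$, then given $N$ and $Z(0)$ the $N+1$ sojourn times are uniform on a simplex. The final state only reveals their alternating sum modulo $2\pi$, while $\varphi(\tau_i)-\varphi(0)$ is a proper partial alternating sum. These two sums are affinely independent on the simplex. So $\varphi(\tau_i)$ has a conditional density, and $\EE_\theta[\cos(j\varphi(\tau_i))\,|\,O,N]\to0$ by the Riemann--Lebesgue lemma. Dominated convergence gives $\EE_\theta|\EE_\theta[V_j\,|\,O]|\to0$, a contradiction.

\subsection{Proof of Proposition \ref{pr:jump}}\label{app:jump}

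Starting from $x$, the probability of no jump before time $s$ is $e^{-s}p(x+s)/p(x)$. Starting from $p$, the first jump time is therefore a standard exponential variable. Moreover, given that no jump has occurred before $s$, the position at time $s$ has density $p$. By regeneration at the jumps, $p$ is stationary. The Kac-Rice formula \cite[Corollary 2.9]{AG} gives $C_0(H)=Hp(0)$.

The stationary Kac-Rice estimator is $H$ times the average, over the grid points, of kernel estimators of $p(0)$, each based on $n$ independent points. With a kernel of order $\lfloor\beta\rfloor$ and bandwidth $\ell=n^{-1/(2\beta+1)}$, its mean squared error is $O(\ell^{2\beta})$ \cite[Theorem 1.1]{Ts09}.

For the lower bound, note that the sampled chain moves from $x$ to $x+h$ with probability
$$q(x)=e^{-h}p(x+h)/p(x)\in[e^{-3h/2},e^{-h/2}],$$
and otherwise to a new point with density $p$. Let $p_0\propto\exp(-\sqrt{1+x^2}/4)$ and $p_1=p_0+\ell^\beta\chi(\cdot/\ell)$. Here $\chi$ is a small smooth function with compact support, zero integral and $\chi(0)>0$. Since $\beta>1$, both densities belong to ${\cal P}_\beta$ for large $n$. Their Kullback--Leibler divergence is $O(\ell^{2\beta+1})$. The corresponding functions $q$ differ by $O(\ell^\beta)$, and only on a set of length $O(\ell)$. By the chain rule, the divergence between the two laws of a record is $O(\ell^{2\beta+1})=O(1/n)$. The two values of $C_0(H)$ differ by $H\chi(0)\ell^\beta$. The two-point bound \cite[Theorem 2.2]{Ts09} shows that the minimax mean squared error is at least a multiple of $\ell^{2\beta}$.

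\end{document}
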